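# Time-Varying Geometric Discounting at Degenerate Points: Zero-Sum Games and a Quadratic Barrier to Computing Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose discount factor $g(t)$ changes over time plays a game against its future selves. In a finite Markov decision process (MDP), this game is known to have an eventually constant *subgame perfect equilibrium* (SPE) if $g$ converges to a limit at which the optimal policy is essentially unique. We treat every limit $\gamma<1$, including the degenerate ones, and determine the order of accuracy to which equilibrium behavior can be computed. To first order, the selves who are more patient than $\gamma$ play a zero-sum stochastic game against those who are less patient. For rational data and computable $g$, this yields a computable policy from which self $t$ can gain only $O(|g(t)-\gamma|^2)$ by deviating, as $t\to\infty$. The exponent $2$ is optimal. For every $\eta>0$ there are a ten-state MDP and a polynomial-time computable $g$ with limit $\gamma=1/2$ for which no computable policy, even a randomized and history-dependent one, achieves $O(|g(t)-\gamma|^{2+\eta})$. In particular, this instance has no computable SPE. We also characterize the discount functions with limit below $1$ under which every MDP has an eventually periodic SPE. Finally, computing an SPE under a geometrically damped alternating discount factor is polynomial-time equivalent to solving simple stochastic games.

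## 1 Introduction

Since Strotz (1955) and Pollak (1968), an agent with changing time preferences has been modeled as a sequence of players, one for each time step, whose behavior forms a subgame perfect equilibrium. For this to describe behavior, the agent must be able to work out what the equilibrium prescribes. With an infinite horizon, that is not evident. Each self responds to later selves, and there is no last self from which to start a backward induction.

Lattimore and Hutter (2014) proved by compactness that an SPE exists. Gan, Hennes, Majumdar, Mandal and Radanovic (2023) sought a construction. They considered finite MDPs in which self $t$ discounts geometrically with a factor $g(t)$, where $g$ converges to a limit $\gamma$. If $\gamma$ is not a *degenerate point*, at which inequivalent policies are simultaneously optimal, then all late selves agree on one policy and backward induction can begin. For a degenerate limit they gave only approximate equilibria. Their method freezes the discount factor at a late time, which leaves each late self an incentive to deviate that is linear in the remaining variation of $g$.

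Two questions remain. Can an exact SPE be constructed for every convergent discount function? If not, how closely can a computable agent approach one? One might expect degenerate points to be a mere technicality, since the disagreement between the selves vanishes in the limit. Moreover, a time-consistent agent with discount factors bounded away from $1$ can reach any prescribed accuracy by looking far enough ahead.

We show that the first question has a negative answer, and that the answer to the second is a sharp exponent. Write $\delta_t=g(t)-\gamma$. The terms of order $\delta_t$ in the utilities form a zero-sum game, which can be solved by looking a short distance ahead. The terms of order $\delta_t^2$ can carry information back from arbitrarily far in the future, and in general no algorithm can anticipate it.

### 1.1 Contributions

Throughout, the MDP is finite and $g(t)\to\gamma<1$. The *regret* of a self is the most it can gain by deviating.

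- **The exponent of computable regret is 2.** For rational data and computable $g$, some computable policy has regret $O(\delta_t^2)$ for all large $t$ (Corollary 5.2). For every $\eta>0$, there is a ten-state MDP with a polynomial-time computable $g\to1/2$ for which no computable policy has regret $O(|\delta_t|^{2+\eta})$ (Theorem 6.1). The lower bound allows randomization and dependence on history. Hence no existence proof that produces a computable SPE can cover all computable convergent discount functions.

- **Optimal lookahead for approximate equilibria.** Suppose $|\delta_t|\le\min\{t^{-\nu},(1-\gamma)/2\}$. In a fixed MDP, the first step of an $\epsilon$-SPE can be found from $O(\epsilon^{-1/(2\nu)})$ values of $g$, whereas freezing the discount factor uses order $\epsilon^{-1/\nu}$ values. The same ten-state MDPs show that, for $\gamma=1/2$ and rational $\nu$, the new exponent cannot be improved.

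- **Exact equilibria at degenerate points.** Every MDP has an eventually $p$-periodic SPE if and only if the sign of $\delta_t$ is eventually $p$-periodic, where a zero may count as either sign (Theorem 3.2). In that case, if $\delta_t\ne0$ for large $t$, a finite hierarchy of games describes the tails of all SPEs (Theorem 3.3). For $g(t)=\gamma+c(-1/2)^t$, with rational $\gamma$ and $c$ part of the input, computing an SPE is polynomial-time equivalent to solving simple stochastic games (Theorem 4.1).

### 1.2 Related Work

The closest works are those of Lattimore and Hutter (2014) and Gan et al. (2023). The latter also prove that deciding whether some SPE starts with a given action is EXPTIME-hard. Their hard instances have eventually constant equilibria. Our lower bound is of a different kind: it concerns one fixed instance, and it excludes every program for every equilibrium of that instance.

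Expanding values in the discount factor and optimizing the coefficients lexicographically goes back to Blackwell (1962) and Miller and Veinott (1969). Section 3 adapts that technique, including its finite termination argument. The new feature is that the odd-order coefficients are contested by the players, so the corresponding problems become stochastic games in the sense of Shapley (1953). The reduction in Section 4 uses potential-based rewards as in Ng, Harada and Russell (1999). Logical gates have been embedded in stochastic games to prove PPAD-hardness of stationary equilibria (Daskalakis, Golowich and Zhang 2023; Jin, Muthukumar and Sidford 2023).

Games without computable winning strategies or equilibria are known (Rabin 1957; Cenzer and Remmel 1992; Le Roux and Pauly 2015). In those games a general winning condition carries the computation. Nachbar and Zame (1996) give computable strategies in repeated games that have no computable best response. In our instance the environment is a fixed finite MDP, and the players differ only in a discount factor that converges. Our diagonalization is a finite injury argument (Soare 1987). It is close in spirit to constructions of connected effectively closed sets without computable points (Kihara 2012).

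## 2 The Model

An MDP has a finite state set $S$, finite action sets $A_s$, transition probabilities $P(s,a,s')$, rewards $R(s,a)$, and a starting state. Unless stated otherwise, $|R|\le1$. The discount function $g:\mathbb N\to[0,1)$ converges to $\gamma<1$. We write
$$\delta_t=g(t)-\gamma,\qquad H=\frac1{1-\gamma}.$$

### 2.1 Policies and Equilibria

A *history* $h=(s_0,a_0,\dots,s_t)$ has time $t$ and *position* $x=(s_t,t)$. A *policy* $\pi$ assigns a distribution over $A_{s_t}$ to each history. It is *Markov* if it depends only on the position. A deterministic Markov policy $(\pi_t)_{t\ge0}$ is *eventually $p$-periodic* if $\pi_{t+p}=\pi_t$ for all large $t$. A policy is *computable* if an algorithm, given $h$, approximates the probabilities $\pi(a\mid h)$ to any requested precision.

For a bounded function $F(x,a)$ and $\lambda\in[0,1)$, let
$$Q^\pi_\lambda[F](h,a)=\mathbb E\Big[\sum_{k\ge0}\lambda^kF(x_{t+k},a_{t+k})\;\Big|\;h,\ a_t=a,\ \pi\Big],$$
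and let $V^\pi_\lambda[F](h)$ be its average over $a\sim\pi(\cdot\mid h)$. We omit $[F]$ when $F=R$. Player $t$ chooses the action at time $t$ and discounts with $g(t)$. Its regret is
$$\operatorname{reg}_t(\pi)=\sup_{h\text{ of time }t}\Big(\max_aQ^\pi_{g(t)}(h,a)-V^\pi_{g(t)}(h)\Big).$$
A policy is an *$\epsilon$-SPE* if $\operatorname{reg}_t(\pi)\le\epsilon$ for all $t$, and an *SPE* if this holds with $\epsilon=0$. For deterministic Markov policies these are the notions of Gan et al. (2023).

If $\lambda=\gamma+\delta\ge0$ and $|\delta|\le1/(2H)$, summing geometric series gives
$$|Q^\pi_\lambda[F]|\le2H\|F\|,\qquad|Q^\pi_\lambda[F]-Q^\pi_\gamma[F]|\le2H^2\|F\|\,|\delta|,\tag{1}$$
where $\|\cdot\|$ is the supremum norm.

### 2.2 Zero-Sum Games

For a function $U$ of the position $x=(s,t)$, let $PU(x,a)=\sum_{s'}P(s,a,s')U(s',t+1)$. A *game* $(B,F,\sigma)$ consists of nonempty sets $B(x)\subseteq A_s$, a bounded reward $F$, and signs $\sigma_t\in\{\pm1\}$. The mover at time $t$ maximizes if $\sigma_t=1$ and minimizes otherwise. By contraction (Shapley 1953), the equations
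$$U(x)=\sigma_t\max_{a\in B(x)}\sigma_t\,q(x,a),\qquad q=F+\gamma PU$$
have a unique bounded solution, and $\|U\|\le H\|F\|$. We call $U$ the *value* and $q$ the *action values*. An action $a\in B(x)$ is *$\xi$-optimal* if $|q(x,a)-U(x)|\le\xi$, and *optimal* if it is $0$-optimal.

**Lemma 2.1.** *Suppose that after time $t$ the policy $\pi$ uses only optimal actions of $(B,F,\sigma)$. Then for every history $h$ at a position $x$ of time $t$, every action $a$, and every $\lambda=\gamma+\delta\in[0,1)$,*
$$Q^\pi_\lambda[F](h,a)=q(x,a)+\delta\,Q^\pi_\lambda[PU](h,a).$$

*Proof.* Let $u_k=\mathbb E[U(x_{t+k})\mid h,a]$. The first reward is $q(x,a)-\gamma u_1$. For $k\ge1$, the expected reward at time $t+k$ is $u_k-\gamma u_{k+1}$. The $\lambda$-discounted sum is therefore $q(x,a)+(\lambda-\gamma)\sum_{k\ge0}\lambda^ku_{k+1}$. Finally, $u_{k+1}$ is the expectation of $PU(x_{t+k},a_{t+k})$. ∎

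**Lemma 2.2.** *Suppose that from time $T$ on, $\pi$ uses only actions in $B$, and that one of the following holds:*

*(i) every action it uses is $\xi$-optimal;*

*(ii) every action it uses maximizes $\sigma_tQ^\pi_\gamma[F](h,\cdot)$ over $B(x)$ up to an error $\xi$.*

*Then $|Q^\pi_\gamma[F](h,a)-q(x,a)|\le\gamma H\xi$ for all histories of time at least $T$ and all $a$.*

*Proof.* Let $D$ be the supremum of $|V^\pi_\gamma[F](h)-U(x)|$ over these histories. It is finite, and $|Q^\pi_\gamma[F]-q|\le\gamma D$. Either hypothesis then gives $D\le\xi+\gamma D$, so $D\le H\xi$. ∎

### 2.3 An Illustrating Example

In state $s$ the agent can *rest* and receive nothing, or *invest* and receive $-\gamma$ now and $1$ in the next step. Either choice then leads to an absorbing state with reward $0$. Investing is worth $\delta_t$ to player $t$, so $\gamma$ is a degenerate point. Player $t$ invests if $\delta_t>0$ and rests if $\delta_t<0$.

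Now add a state in which the agent can quit with reward $0$ or move to $s$. If $\delta_t<0<\delta_{t+1}$ and $g(t)>0$, player $t$ quits, to deny its successor the chance to invest. The two players have almost the same discount factor, but their interests in the only decision that matters are opposed. Lemma 2.1 shows that this is the general situation. Among policies that are optimal for $\gamma$, utilities vary by $\delta_t$ times a quantity on which the players nearly agree.

## 3 Existence of an Eventually Periodic SPE

**Definition 3.1.** The function $g$ has *$p$-periodic signs* if there is a $p$-periodic sequence $\sigma_t\in\{\pm1\}$ with $\sigma_t\delta_t\ge0$ for all large $t$.

**Theorem 3.2.** *Every MDP has an eventually $p$-periodic SPE under $g$ if and only if $g$ has $p$-periodic signs.*

In particular, if $g$ eventually stays on one side of its limit, an eventually constant SPE exists whether or not the limit is degenerate.

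Fix a $p$-periodic sequence $\sigma$. Let $A^0(s,t)=A_s$ and $F_0=R$. For $j\ge0$, *game $j$* has action sets $A^j$, reward $F_j$, and signs $(\sigma_t)^j$. Let $U_j$ be its value, $q_j$ its action values, and $A^{j+1}$ its sets of optimal actions, and put $F_{j+1}=PU_j$. The even-numbered games are MDPs.

All these objects are $p$-periodic in time, so we regard them as defined on $n=p|S|$ positions. By induction, $\|F_j\|\le H^j$. Let $\Delta$ be the minimum of $1$ and all nonzero numbers $|q_j(x,a)-U_j(x)|$ with $j\le n$ and $a\in A^j(x)$. Put
$$\bar\delta=\frac{\Delta}{9H^{n+3}}.$$

**Theorem 3.3.** *Suppose that $\sigma_t\delta_t\ge0$ and $|\delta_t|\le\bar\delta$ for all $t\ge T$.*

*(a) A policy that uses only actions in $A^{n+1}$ from time $T$ on has zero regret at all times $t\ge T$.*

*(b) If also $\delta_t\ne0$ for all $t\ge T$, then every SPE uses only actions in $A^{n+1}$ from time $T$ on.*

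*For rational data, the bit-size of $\bar\delta$ is polynomial in $p$ and the size of the MDP and $\gamma$.*

### 3.1 Proofs of Theorems 3.2 and 3.3

**Lemma 3.4.** *$A^j=A^{n+1}$ for all $j\ge n+1$. For rational data, $U_0,\dots,U_n$ have polynomial bit-size.*

*Proof.* The sets $A^j(x)$ are finite, nonempty and decreasing. Choose an action $b(x)\in\bigcap_jA^j(x)$ at each position, and let $P_b$ and $R_b$ be the resulting transition matrix and reward vector. Then $U_0=(I-\gamma P_b)^{-1}R_b$, and $U_j=P_bU_{j-1}+\gamma P_bU_j$ for $j\ge1$. Hence
$$U_j=Z^jU_0,\qquad Z=(I-\gamma P_b)^{-1}P_b,$$
which gives the bound on the bit-size.

Fix $(x,a)$. For $j\ge1$, the number $q_j(x,a)-U_j(x)$ is a fixed linear function of $Z^{j-1}U_0$. If $a\in A^{n+1}(x)$, it vanishes for $j=1,\dots,n$. By the Cayley–Hamilton theorem it then vanishes for all $j\ge1$, so $a$ is never eliminated. ∎

*Proof of Theorem 3.3.* Fix $t\ge T$ and write $\delta=\delta_t$ and $\lambda=g(t)$. If $\pi$ uses only $A^j$ after time $t$, then $j$ applications of Lemma 2.1 give
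$$Q^\pi_\lambda(h,a)=\sum_{i<j}\delta^iq_i(x,a)+\delta^jQ^\pi_\lambda[F_j](h,a).\tag{2}$$

(a) By Lemma 3.4, equation (2) holds for every $j$. Let $b\in A^{n+1}(x)$, and suppose first that $a\in A^j(x)\setminus A^{j+1}(x)$ for some $j\le n$. Apply (2) with $j+1$ in place of $j$. The terms with $i<j$ agree for $a$ and $b$, and $\delta^j=|\delta|^j(\sigma_t)^j$. With (1), we obtain
$$Q^\pi_\lambda(h,b)-Q^\pi_\lambda(h,a)\ge|\delta|^j\big(\Delta-4H^{j+2}|\delta|\big)\ge0.$$
If instead $a\in A^{n+1}(x)$, the difference has absolute value at most $4H(H|\delta|)^j$ for every $j$, so it is zero.

(b) Suppose that an SPE $\pi$ uses only $A^j$ from time $T$ on, where $j\le n$. This holds for $j=0$. On $A^j(x)$ the sum in (2) does not depend on $a$. Since $\delta\ne0$, every action played maximizes $(\sigma_t)^jQ^\pi_\lambda[F_j](h,\cdot)$ over $A^j(x)$.

By (1), hypothesis (ii) of Lemma 2.2 holds for game $j$ with $\xi=4H^{j+2}\bar\delta$. So every action played is $(\xi+2\gamma H\xi)$-optimal in game $j$. Since $\xi+2\gamma H\xi\le2H\xi<\Delta$, it lies in $A^{j+1}(x)$. Induction on $j$ proves (b). The last claim follows from Lemma 3.4. ∎

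*Proof of Theorem 3.2.* If $g$ has $p$-periodic signs, Theorem 3.3(a) applies for some $T$. Choose actions in $A^{n+1}$ periodically from time $T$ on, and complete the policy by backward induction. Conversely, take an eventually $p$-periodic SPE of the MDP in Section 2.3. For large $t$, set $\sigma_t=1$ if player $t$ invests and $\sigma_t=-1$ otherwise. Then $\sigma$ is periodic and $\sigma_t\delta_t\ge0$. ∎

## 4 Complexity of Computing an SPE

The zero-sum games in Section 3 cannot be avoided. Consider finding optimal strategies in a turn-based zero-sum discounted stochastic game, with all numbers given in binary. This problem is polynomial-time equivalent to solving the simple stochastic games of Condon (1992); see Andersson and Miltersen (2009).

**Theorem 4.1.** *Let the input be a rational MDP and rationals $\gamma$ and $c>0$ such that $g(t)=\gamma+c(-1/2)^t$ takes values in $[0,1)$. Computing a deterministic Markov SPE, given as a finite prefix and a period, is polynomial-time Turing equivalent to solving simple stochastic games.*

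*Proof.* Take $\sigma_t=(-1)^t$. Given an oracle for discounted games, solve games $0,\dots,n$, which have polynomial size by Lemma 3.4. Theorem 3.3(a) applies from a polynomially bounded time $T$. Each earlier player evaluates the periodic tail by solving a linear system, so backward induction takes polynomial time.

Conversely, take a game with discount factor $\gamma_0\in(0,1)$, transitions $P_0$, and rewards $r(s,a)\in[-\frac12,\frac12]$. Let $\gamma=(1+\gamma_0)/2$, so that $\gamma^2\ge\gamma_0$. We simulate one move by two steps.

The *even* states are pairs $(s,y)$, where $y$ ranges over the rewards of the game. From $(s,y)$ the process moves to an *odd* state, which records $s$ and any action chosen. If $s$ belongs to the maximizer, the action $a$ is chosen at the even state. Otherwise it is chosen at the odd state. From the odd state the process moves to $(s',r(s,a))$ with probability $P_0(s,a,s')\gamma_0/\gamma^2$, and to an absorbing state with the remaining probability.

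Let $\Phi(s,y)=y$ on even states and $\Phi=0$ elsewhere, and define $R=\Phi-\gamma P\Phi$. In game $0$ every action is optimal and $U_0=\Phi$. So game $1$ has reward $P\Phi$. Start it at an even state at time $0$. Its value does not depend on $y$, and taking action $a$ over the two steps is worth
$$\frac{\gamma_0}{\gamma}\,r(s,a)+\gamma_0\sum_{s'}P_0(s,a,s')U_1(s').$$
This is the given game with rescaled rewards.

Choose $c=2^{-N}\le\bar\delta$ with $N$ polynomial in the input size. By Theorem 3.3(b) with $T=0$, the rules $\pi_0$ and $\pi_1$ of any SPE give optimal strategies for the maximizer and the minimizer, respectively. ∎

For the one-sided functions $g(t)=\gamma\pm c\,2^{-t}$, all the games are MDPs, and the same algorithm runs in polynomial time without an oracle.

## 5 Approximate SPEs

We now allow arbitrary signs, and set $\sigma_t=1$ if $\delta_t\ge0$ and $\sigma_t=-1$ otherwise. Let $V^*$ and $Q^*$ be the optimal values of the MDP at discount factor $\gamma$, and let $A^*$ be its sets of optimal actions. Let $\Delta^*$ be the least positive gap $V^*(s)-Q^*(s,a)$, or $1$ if there is none. The *first-order game* is $(A^*,PV^*,\sigma)$. Put
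$$\delta^*=\min\Big\{\frac1{2H},\frac{\Delta^*}{4H^2}\Big\}.$$

**Theorem 5.1.** *Let $(\xi_t)$ be nonincreasing. Suppose that at every time $t\ge T$, the deterministic Markov policy $\pi$ plays $\xi_t$-optimal actions of the first-order game. Then for every $t\ge T$ with $|\delta_t|\le\delta^*$,*
$$\operatorname{reg}_t(\pi)\le4H^3\delta_t^2+2H\xi_t|\delta_t|.$$

*Proof.* Let $F=PV^*$, so $\|F\|\le H$. Let $\lambda=g(t)$, and let $b$ be the action played at $h$. By Lemma 2.1,
$$Q^\pi_\lambda(h,a)-Q^\pi_\lambda(h,b)=Q^*(s,a)-V^*(s)+\delta_t\big(Q^\pi_\lambda[F](h,a)-Q^\pi_\lambda[F](h,b)\big).$$
If $a\notin A^*$, this is at most $-\Delta^*+4H^2|\delta_t|\le0$.

If $a\in A^*$, only the last term remains. By (1) and Lemma 2.2, each of the two $Q$-values in it is within $2H^3|\delta_t|+\gamma H\xi_t$ of its action value in the first-order game. Since $b$ is $\xi_t$-optimal, the term is at most $|\delta_t|(\xi_t+2\gamma H\xi_t+4H^3|\delta_t|)$. Finally, $1+2\gamma H\le2H$. ∎

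For $0<\xi\le1$, a $\xi$-optimal action at time $t$ is found by value iteration over the next $O(H\log(2H/\xi))$ signs.

For $\nu>0$, let $\mathcal G_\nu$ be the class of rational-valued discount functions with $|\delta_t|\le\min\{t^{-\nu},1/(2H)\}$ for all $t$. For a given MDP and $\epsilon$, we say that *lookahead $L$ suffices* if some map takes $(g(0),\dots,g(L))$ to a decision rule that, for every $g\in\mathcal G_\nu$, is the time-$0$ rule of an $\epsilon$-SPE.

**Corollary 5.2.** *Fix a rational MDP and a rational $\gamma<1$.*

*(a) If $g$ is rational-valued and computable, there is a computable deterministic Markov policy with $\operatorname{reg}_t\le6H^3\delta_t^2$ for all large $t$. If $g(t)$ is computable in time polynomial in $t$, so is $\pi_t$.*

*(b) On $\mathcal G_\nu$, lookahead $O(\epsilon^{-1/(2\nu)})$ suffices as $\epsilon\to0$.*

*Proof.* For (a), let $\xi_t$ be the minimum of $1$ and the nonzero numbers among $|\delta_0|,\dots,|\delta_t|$.

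For (b), let $\zeta=\min\{\delta^*,\sqrt{\epsilon/(6H^3)}\}$ and $T=\lceil\zeta^{-1/\nu}\rceil$. From time $T$ on, use Theorem 5.1 with $\xi_t=\zeta$. Before time $T$, use backward induction, where each player sums only its next $O(H\log(2H/\epsilon))$ rewards, so that the omitted part is at most $\epsilon/2$. The result is an $\epsilon$-SPE, and $\pi_0$ depends only on the first $T+O(\log(1/\epsilon))$ values of $g$. ∎

## 6 The Quadratic Barrier

**Theorem 6.1.** *Let $\gamma=1/2$. For every $\eta>0$ there is a rational MDP with ten states such that the following hold for every rational $\nu>0$.*

*(a) There is $g\in\mathcal G_\nu$, computable in time polynomial in $t$, for which no computable policy has $\operatorname{reg}_t=O(t^{-(2+\eta)\nu})$. In particular, no computable policy has $\operatorname{reg}_t=O(|\delta_t|^{2+\eta})$, and no SPE is computable.*

*(b) On $\mathcal G_\nu$, any lookahead that suffices is $\Omega(\epsilon^{-1/((2+\eta)\nu)})$.*

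*(c) For every infinite computable binary tree there is $g\in\mathcal G_\nu$, computable in time polynomial in $t$, such that every deterministic Markov SPE computes an infinite path through the tree.*

Parts (a) and (b) allow randomized and history-dependent policies. Part (c) shows that equilibria can encode any computable instance of König's lemma for binary trees, which is the kind of compactness that the general existence proof invokes.

We make the players evaluate an infinite circuit in which each layer reads the next one. Only strict preferences are used to force the values of gates. We then design a circuit that contradicts every program.

### 6.1 Circuits

Let $m_k=2+\lfloor\sqrt{\log_2(k+1)}\rfloor$ and $[N]=\{1,\dots,N\}$. A *circuit* has layers $k=0,1,\dots$, and layer $k$ has gates $1,\dots,m_k$. Each gate has type $\mathrm{OR}_j$ or $\mathrm{NOR}_j$, where $0\le j\le m_{k+1}$. Its inputs are the first $j$ gates of layer $k+1$.

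A partial assignment of values in $\{0,1\}$ to the gates is *closed at layer $k$* if the gates of that layer obey the following rules. An OR gate has value $1$ whenever some input has value $1$, and value $0$ whenever all its inputs have value $0$. A NOR gate has the opposite values in these two cases. Thus $\mathrm{OR}_0$ and $\mathrm{NOR}_0$ are the constants $0$ and $1$.

Circuits can encode maps. Let $2N_k\le m_k$, and let $\varphi_k:[N_{k+1}]\to[N_k]$ be *unimodal*, meaning that each set $\{u:\varphi_k(u)>i\}$ is empty or an interval $(l_i,r_i]$. For $i\in[N_k]$, give gates $2i-1$ and $2i$ of layer $k$ the types $\mathrm{OR}_{2l_i}$ and $\mathrm{NOR}_{2r_i}$. If the set is empty, make both gates the constant $1$. The remaining gates are the constant $0$ unless stated otherwise.

Say that a layer is *confined* to an interval $[u,u']$ if its first $2(u-1)$ gates have value $0$ and one of its first $2u'$ gates has value $1$.

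**Lemma 6.2.** *Suppose an assignment is closed at layer $k$. Then layer $k$ is confined to $[N_k]$. If layer $k+1$ is confined to an interval $J\subseteq[N_{k+1}]$, then layer $k$ is confined to $[\min\varphi_k(J),\max\varphi_k(J)]$.*

*Proof.* Gate $2N_k$ is the constant $1$, which gives the first claim. Let $J=[u,u']$. If $i<\min\varphi_k(J)$, then $l_i<u$ and $r_i\ge u'$, so gates $2i-1$ and $2i$ both have value $0$. If $i=\max\varphi_k(J)$, then either these gates are the constant $1$, or $u'\le l_i$, or $u>r_i$. In each case one of them has value $1$. ∎

**Lemma 6.3.** *There is a circuit, with layer $k$ computable in time polynomial in $k$ and with at most one gate per layer marked as a* witness*, that has the following property. For every computable $f:\mathbb N\to\{0,1\}$ there are infinitely many $k$ such that layer $k$ has a witness, and every assignment closed at all layers from $k$ on gives that witness the value $1-f(k)$.*

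*Proof.* Define the folds $\phi_i:[2^i]\to[2^{i-1}]$ by $\phi_i(u)=\min\{u,2^i+1-u\}$. Fix a standard enumeration of programs.

We define $\varphi_s$ in round $s$. Each program index may be declared *met* once. We keep a stack $(e_1,k_1),\dots,(e_n,k_n)$, where $e_1<\dots<e_n$ are the $n$ smallest unmet indices. At the start of round $s$, the invariant is
$$N_s=2^n,\qquad\varphi_{k_i}=\phi_i,\qquad\varphi_{k_i+1}\circ\dots\circ\varphi_{s-1}=\phi_{i+1}\circ\dots\circ\phi_n\quad(i\le n).\tag{3}$$
Initially the stack is empty and $N_0=1$. Round $s$ performs the first applicable step.

1. Suppose some program $e_i$ halts on input $k_i$ within $s$ steps. Take the least such $i$ and set $N_{s+1}=2^{i-1}$. Let $\varphi_s(u)=u$ if the output is $0$, and $\varphi_s(u)=2^i+1-u$ otherwise. Declare $e_i$ met and remove entries $i,\dots,n$.
2. If $4N_s\le m_s$, push $(e,s)$, where $e$ is the least unmet index not on the stack. Set $N_{s+1}=2N_s$ and $\varphi_s=\phi_{n+1}$. Give gate $2N_s+1$ of layer $s$ the type $\mathrm{OR}_{2N_s}$ and mark it as the witness.
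3. Otherwise, set $N_{s+1}=N_s$ and let $\varphi_s$ be the identity.

Steps 2 and 3 clearly preserve (3). So does step 1, because $\phi_{i+1}\circ\dots\circ\phi_n$ is the identity on $[2^i]$ and $\phi_i\circ\varphi_s$ is the identity. All the maps are unimodal and send intervals to intervals. Each round takes polynomial time.

Suppose $e_i$ is met in round $s$, and take an assignment closed from layer $k_i$ on. Apply Lemma 6.2 repeatedly, starting at layer $s+1$. By (3), layer $k_i+1$ is confined to $\varphi_s([2^{i-1}])$. This is the left half of $[2^i]$ if the output was $0$, and the right half otherwise. The witness of layer $k_i$ then has value $1$ in the first case and $0$ in the second.

It remains to show that every total program $e$ is met. Suppose not, and consider the rounds after the last one in which a smaller index is met. While $e$ is off the stack, the stack contains only smaller indices, so step 1 does not apply. Since $m_s\to\infty$, step 2 eventually pushes $e$. That entry is never removed. But $e$ halts on its input, so step 1 eventually meets it, a contradiction.

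Finally, $f$ has infinitely many indices, and distinct indices use distinct layers. ∎

### 6.2 An MDP That Evaluates Circuits

Fix an integer $K\ge4$ and let $\mu=2^{-K}$. The MDP $\mathcal M_K$ is given below, and its starting state is $s_0$. Any missing probability leads to the absorbing state $\bot$, which has reward $0$. Dividing the rewards by $4$ restores $|R|\le1$ and changes regrets only by that factor.

| State | Action | Reward | Next state (probability) |
|---|---|---|---|
| $s_0$ | – | $0$ | $s_0$ (1/2), $\mathsf r$ (1/2) |
| $\mathsf r$ | $0$ | $0$ | $\bot$ |
| $\mathsf r$ | $1$ | $0$ | $\mathsf c$ (1/5), $\mathsf y_1$ (1/5), $\mathsf w$ (1/5) |
| $\mathsf r$ | $2$ | $0$ | $\mathsf c$ (3/5), $\mathsf y_1$ (2/5) |
| $\mathsf c$ | wait | $0$ | $\mathsf c$ ($2\mu$) |
| $\mathsf c$ | stop | $-1$ | $\mathsf c'$ |
| $\mathsf c'$ | – | $2$ | $\bot$ |
| $\mathsf w$ | – | $0$ | $\mathsf w'$ |
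| $\mathsf w'$ | – | $0$ | $\mathsf w$ (1/2), $\mathsf r$ (1/2) |
| $\mathsf y_1,\mathsf y_2,\mathsf y_3$ | – | $1,-4,4$, respectively | $\mathsf y_2,\mathsf y_3,\bot$, respectively |

At discount factor $\lambda=(1+z)/2$, stopping at $\mathsf c$ is worth $z$ and entering $\mathsf y_1$ is worth $z^2$. So all policies are optimal at $\gamma=1/2$.

We will assign to each gate a time and a *mode* $\theta\in\{1,2\}$. At that time, action $\theta$ in state $\mathsf r$ represents the value $1$, and action $\theta-1$ represents $0$. The layers occupy consecutive intervals $[T_k,T_{k+1})$. Put
$$\rho_k=T_k^{-3\nu/(2K)},\qquad\epsilon_k=T_k^{-(2+3/K)\nu}.$$
A policy *settles* a gate of layer $k$ at value $b$ if it plays action $\theta-1+b$ with probability at least $1-\sqrt{\rho_k}$ at every history that ends in $\mathsf r$ at the gate's time.

**Lemma 6.4.** *Fix $K\ge4$ and a rational $\nu>0$. There are times $T_k$ with $T_{k+1}=T_k+O(\log T_k)$, and an odd $k_0$ with $\rho_{k_0}\le1/100$, such that every circuit determines a function $g\in\mathcal G_\nu$ with the following properties.*

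*(a) On $[T_k,T_{k+1})$, the function $g$ depends only on layers $k$ and $k+1$. It is computable from them in time polynomial in $T_k$, as are the times and modes of layer $k$. The mode of a gate depends only on its type and on $k$. Gate $1$ of an odd layer has time $T_k$.*

*(b) Let $k\ge k_0$, and suppose $\operatorname{reg}_t(\pi)\le\epsilon_k$ for all $t\in[T_k,2T_k]$. Then the values at which $\pi$ settles gates form an assignment that is closed at layer $k$. If $\pi$ is also deterministic and Markov, it settles every gate of layer $k$.*

*Proof sketch.* We keep $g$ below $1/2$, except at isolated times called pulses. The players at $\mathsf c$ stop essentially only at a pulse. The first-order term seen from $\mathsf r$ therefore decays like $\mu^\ell$ at distance $\ell$ before a pulse. We place the gates where this term has the same size as the second-order term. Through $\mathsf w$, the player at a gate sees a weighted sum of the decisions in the next layer, and its own discount factor sets the threshold for this sum. The loop through $\mathsf w$ has period two, which hides the gates of one layer from each other. For large $K$ the sum decays much more slowly than $\mu^\ell$, so the player's margin is almost quadratic in $\delta_t$. The full proof is in Appendix A. ∎

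### 6.3 Proof of Theorem 6.1

Use $\mathcal M_K$ with $K\ge4$ and $K>3/\eta$.

(a) Apply Lemma 6.4 to the circuit of Lemma 6.3. Suppose $\pi$ is computable and $\operatorname{reg}_t(\pi)=O(t^{-(2+\eta)\nu})$. Since $\eta>3/K$, the settled values are closed at all sufficiently late layers.

If layer $k$ has a witness, of mode $\theta$, consider the history that stays in $s_0$ and enters $\mathsf r$ at the witness's time. Compute the probability of action $\theta$ there to within $1/10$. Let $f(k)=1$ if the result exceeds $1/2$, and let $f(k)=0$ in all other cases. Then $f$ is computable.

By Lemma 6.3, for infinitely many $k$ the witness is settled at $1-f(k)$. If $f(k)=1$, action $\theta$ has probability both above $0.4$ and at most $0.1$. If $f(k)=0$, it has probability both at most $0.6$ and at least $0.9$. Either case is a contradiction.

(b) For small $\epsilon$, let $n$ be the largest index with $\epsilon_n\ge\epsilon$. For $b\in\{0,1\}$, take the following circuit. Gate $1$ of layer $n$ is the constant $b$, gate $1$ of every other layer is $\mathrm{OR}_1$, and all other gates are the constant $0$. The two resulting discount functions agree before time $T_{n-1}$.

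By Lemma 6.4(b), a policy with regret at most $\epsilon$ from time $T_{k_0}$ on settles gate $1$ of layer $k_0$ at $b$. Replace each discount function $g(t)$ by $g(t+T_{k_0})$. The shifted functions remain in $\mathcal G_\nu$. They agree on their first $T_{n-1}-T_{k_0}=\Omega(\epsilon^{-1/((2+3/K)\nu)})$ values, yet no distribution at state $\mathsf r$ and time $0$ belongs to an $\epsilon$-SPE for both.

(c) Associate with layer $k$ a level $j(k)$ of the tree, starting with $j(0)=0$. Let $j(k+1)=j(k)+1$ if that level can be listed in $k$ steps and has at most $m_k/2$ nodes. Otherwise let $j(k+1)=j(k)$. Then $j(k)\to\infty$.

Identify $[N_k]$ with level $j(k)$ in lexicographic order, and let $\varphi_k$ be the parent map or the identity. These maps are monotone, hence unimodal, so they define a circuit. A deterministic Markov SPE settles all gates from layer $k_0$ on. Each such layer is therefore confined to a single point $u_k$, which can be read from the policy. By Lemma 6.2, $u_k=\varphi_k(u_{k+1})$. So these nodes lie on an infinite path. ∎

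## 7 Conclusion

At a degenerate limit, the selves of a time-inconsistent agent play a zero-sum game to first order. With periodic signs, this leads to exact equilibria. With arbitrary signs, it gives quadratic regret, and no larger exponent is computably attainable in general.

Our lower bound uses an MDP that depends on $\eta$ and a specially designed discount function. We leave open whether a single MDP works for all $\eta$, and whether regret $o(\delta_t^2)$ is always computably attainable.

## Appendix A: Proof of Lemma 6.4

### A.1 The Discount Function

**Stages.** Let $T_0=2$, and define
$$\ell_k=2\Big\lceil\frac{\nu\log_2T_k}{2K}\Big\rceil+\begin{cases}4m_k&k\text{ even},\\8m_k&k\text{ odd},\end{cases}\qquad E_k=T_k+\ell_k,\qquad T_{k+1}=E_k+1.$$
*Stage $k$* is the interval $[T_k,E_k]$. The gates of layer $k$ occupy the times $T_k,T_k+2,\dots,T_k+2(m_k-1)$. They appear in increasing order if $k$ is odd and in decreasing order if $k$ is even. We identify a gate with its time. The time $E_k$ is the *pulse*, and the remaining times of the stage are *idle*. The gates and the pulse of a stage have the same parity, and this parity alternates with $k$.

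OR gates in even layers and NOR gates in odd layers have mode $1$. All other gates have mode $2$. We write $\theta_t$ for the mode of gate $t$.

For $t<E_k$ in stage $k$, let $C_t=\mu^{E_k-t-1}$. For odd $\tau-t\ge3$, let $\omega_{t,\tau}=8^{-(\tau-t-1)/2}$, and let $\omega_{t,\tau}=0$ otherwise.

**Orders of magnitude.** When discussing stage $k$, write
$$T=T_k,\qquad d=T^{-\nu},\qquad\rho=\rho_k=d^{3/(2K)}.$$
Then $\epsilon_k=d^2\rho^2$ and $d\le\rho^2$. We write $X\lesssim Y$ for $X\le T^{o(1)}Y$ as $k\to\infty$, uniformly over circuits, policies and histories. We write $X\approx Y$ if this holds in both directions, and $\tilde O(Y)$ for a quantity of absolute value $\lesssim Y$.

Every stage $k'$ meeting $[T,2T]$ has length $O(\log T)$ and $m_{k'}=O(\sqrt{\log T})$. Hence $\mu^{\ell_{k'}}\approx d$, and $C_t\approx d$ at its gates. If $t$ is a gate of stage $k'\in\{k,k+1\}$, then
$$\omega_{t,\tau}\approx\rho\ \text{ for gates }\tau\text{ of stage }k'+1,\qquad\sum_{\tau\ge E_{k'+1}}\omega_{t,\tau}\lesssim\rho^2.\tag{4}$$

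**Definition of $g$.** We specify $z_t=2g(t)-1$. In stage $k$, let $z_t=\mu^{\ell_k+1}$ at the pulse and $z_t=-\mu^{\ell_k+1}$ at idle times.

For a gate $\tau$ and a number $v$, define
$$e_\tau(0;v)=0,\qquad e_\tau(1;v)=1-vC_\tau,\qquad e_\tau(2;v)=2-3vC_\tau.$$
Note that $e_\tau(\theta;v)-e_\tau(\theta-1;v)=1-\theta vC_\tau$ for $\theta=1,2$. Let $t$ be a gate of stage $k$, and let $b$ be a vector indexed by the gates $\tau$ of stage $k+1$. Put
$$Y_t(v,b)=\frac1{10}\sum_\tau\omega_{t,\tau}\big[e_\tau(\theta_\tau-1;v)+b_\tau(1-\theta_\tau vC_\tau)\big],$$
$$D_t(v,b)=1-\theta_tvC_t+(-1)^{\theta_t+1}Y_t(v,b).$$

Suppose $t$ has type $\mathrm{OR}_j$ or $\mathrm{NOR}_j$. If $j\ge1$, let $b^*$ be $1/2$ at gate number $j$ and zero elsewhere. If $j=0$, let $b^*$ be $2$ at gate number $1$ and zero elsewhere. By (4), the linear equation $D_t(v,b^*)=0$ has the form
$$1+\tilde O(\rho)=vC_t\big(\theta_t+\tilde O(\rho)\big).$$
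For large $k$ it has a unique solution $v_t$, which is rational and satisfies
$$v_tC_t=(1+o(1))/\theta_t.\tag{5}$$
Set $z_t=-1/v_t$.

Thus $|z_t|\approx d$ throughout $[T,2T]$. In stage $k$ we also have $|z_t|\le3\mu^{2m_k}T_k^{-\nu}=o(t^{-\nu})$. Take $k_0$ odd and large enough for all the estimates in this appendix, and set $g(t)=1/2$ before $T_{k_0}$. Then $g\in\mathcal G_\nu$, and part (a) of the lemma holds.

**The weights.** In $Y_t(v_t,b)$, the coefficient of $b_\tau$ is
$$\kappa_\tau=\tfrac1{10}\,\omega_{t,\tau}(1-\theta_\tau v_tC_\tau).$$

If $k$ is even, the choice of $\ell_k$ and (5) give $v_tC_\tau\to0$. The coefficients are then positive, and they fall by a factor $8-o(1)$ from one gate time to the next.

If $k$ is odd, then $v_tC_\tau\to\infty$. The coefficients are then negative, and their absolute values grow by a factor at least $(1-o(1))\mu^{-2}/16$ from one gate time to the next.

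Now index the coefficients by gate number. By the order in which the gates were placed, in both cases
$$|\kappa_i|\ge6|\kappa_{i+1}|,\qquad|\kappa_i|\approx\rho.\tag{6}$$
By the choice of modes, and since $D_t(v_t,b^*)=0$,
$$D_t(v_t,b)=\pm\sum_i|\kappa_i|(b_i-b_i^*),\tag{7}$$
with the plus sign for an OR gate and the minus sign for a NOR gate.

### A.2 Analysis of the Policy

Assume $\operatorname{reg}_t(\pi)\le d^2\rho^2$ on $[T,2T]$. We repeatedly use the fact that an action whose value is at least $\Gamma$ below the best has probability at most $d^2\rho^2/\Gamma$.

Let $h$ be a history of time $t$ that ends in $\mathsf r$, $\mathsf c$ or $\mathsf w$. Let $\alpha_\lambda(h)$ be the expectation of $\lambda^{\tau-t}$, where $\tau$ is the time at which *stop* is played, counting $0$ if it never is. Define $\beta_\lambda(h)$ in the same way for entering $\mathsf y_1$. Both lie in $[0,1]$, and for $\lambda=(1+z)/2$,
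$$V^\pi_\lambda(h)=z\,\alpha_\lambda(h)+z^2\beta_\lambda(h).$$
We use the same notation for pairs $(h,a)$, and drop the subscript when $\lambda=1/2$.

Let $t\in[T,2T]$. For $n\le\log^2T$ we have $g(t)^n=2^{-n}(1+\tilde O(d))$. For larger $n$, both $g(t)^n$ and $2^{-n}$ are $\lesssim d^3$. Hence
$$V^\pi_{g(t)}(h)=z_t\alpha(h)+z_t^2\beta(h)+\tilde O\big(d^2\alpha(h)+d^3\big),\tag{8}$$
and likewise for $Q^\pi_{g(t)}(h,a)$.

Suppose $h$ ends in $\mathsf r$ at time $t$. Let $h^a_{\mathsf c}$ be its successor in $\mathsf c$ under action $a$, and $h_{\mathsf w}$ its successor in $\mathsf w$. Then $\alpha(h,0)=\beta(h,0)=0$, and
$$\begin{aligned}10\,\alpha(h,1)&=\alpha(h^1_{\mathsf c})+\alpha(h_{\mathsf w}),&\qquad10\,\beta(h,1)&=1+\beta(h_{\mathsf w}),\\10\,\alpha(h,2)&=3\,\alpha(h^2_{\mathsf c}),&10\,\beta(h,2)&=2.\end{aligned}\tag{9}$$
Let $h_\tau$ be the unique continuation of $h_{\mathsf w}$ that first returns to $\mathsf r$ at time $\tau$. Then
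$$\alpha(h_{\mathsf w})=\sum_\tau\omega_{t,\tau}\,\alpha(h_\tau),\qquad\beta(h_{\mathsf w})=\sum_\tau\omega_{t,\tau}\,\beta(h_\tau).\tag{10}$$

**Step 1: the state $\mathsf c$.** To player $t\in[T,2T]$, stopping is worth $z_t$, and waiting is worth at most $|z_t|/2$ in absolute value. So the player stops at a pulse and waits at other times, except with probability $\lesssim d\rho^2$.

If the stopping probability at $h$ is $p$, then $\alpha(h)=p+(1-p)\mu\,\alpha(h')$, where $h'$ is the successor in $\mathsf c$. Iterate this up to the next pulse. For $t\in[T,7T/4]$ and any history $h$ in $\mathsf c$ at time $t+1$, we obtain
$$\alpha(h)=C_t+\tilde O(d\rho^2)\ \text{ if }t\text{ is not a pulse},\qquad\alpha(h)\lesssim d\ \text{ if }t\text{ is a pulse}.\tag{11}$$

**Step 2: $\alpha(h)\lesssim d$ in state $\mathsf r$ at all times in $[T,3T/2]$.** If $t\in[T,2T]$ is not a pulse, then $z_t<0$. Action $0$ is worth $0$, so $V^\pi_{g(t)}(h)\ge-d^2\rho^2$. Now (8) gives $\alpha(h)\lesssim d$.

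Let $L\lesssim d$ bound both these values and the pulse case of (11). We claim that $\alpha(h)\le2L+2^{t-7T/4}$ in state $\mathsf r$ at every time $t\ge T$. This is trivial for $t\ge7T/4$, and already known at other non-pulse times. At a pulse, (9), (10) and downward induction on $t$ give
$$\alpha(h)\le L+\frac1{10}\sum_{j\ge1}8^{-j}\big(2L+2^{t+1+2j-7T/4}\big)\le2L+2^{t-7T/4}.$$
The claim implies the stated bound.

**Step 3: idle times.** Let $t\in[T,3T/2]$ be idle, and let $h$ end in $\mathsf r$. Then $|z_t|\le\mu^2C_t$ and $d\lesssim C_t$. For $a\in\{1,2\}$, equations (9) and (11) give $\alpha(h,a)\ge C_t/20$ and $\beta(h,a)\le1/5$. Hence $|z_t|\beta(h)\le\alpha(h)/2$. By (8),
$$-d^2\rho^2\le V^\pi_{g(t)}(h)\le-\big(\tfrac12-o(1)\big)|z_t|\,\alpha(h)+\tilde O(d^3).$$
Therefore $\alpha(h)\lesssim d\rho^2$ and $\beta(h)\lesssim\rho^2$.

**Step 4: each gate uses two actions.** For $v\approx1/d$, put $\Psi_v=\beta-v\alpha$. In state $\mathsf r$, Steps 2 and 3 give $|\Psi_v|\lesssim1$ on $[T,3T/2]$, and $|\Psi_v|\lesssim\rho^2$ at idle times in this interval. At all times, $|\Psi_v|\lesssim1/d$.

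Let $t$ be a gate of stage $k'\in\{k,k+1\}$, and let $h$ end in $\mathsf r$ at time $t$. By parity, every time $\tau<E_{k'+1}$ with $\omega_{t,\tau}>0$ is idle or is a gate of stage $k'+1$. Times beyond $3T/2$ have total weight at most $2^{-T/4}$. So (4) and (10) give
$$\Psi_v(h_{\mathsf w})=\sum_{\text{gates }\tau\text{ of stage }k'+1}\omega_{t,\tau}\Psi_v(h_\tau)+\tilde O(\rho^2)=\tilde O(\rho).\tag{12}$$
By (9) and (11), for $a\in\{0,1,2\}$,
$$10\,\Psi_v(h,a)=e_t(a;v)+\mathbf 1_{\{a=1\}}\Psi_v(h_{\mathsf w})+\tilde O(\rho^2).\tag{13}$$
Also $\alpha(h,a)\lesssim d$, by (9)–(11) and Step 2. So (8) becomes
$$Q^\pi_{g(t)}(h,a)=z_t^2\big(\Psi_{v_t}(h,a)+\tilde O(\rho^2)\big).\tag{14}$$

By (5), (12) and (13), the values $10\,\Psi_{v_t}(h,a)$ for $a=0,1,2$ tend to $(0,0,-1)$ in mode $1$, and to $(0,\frac12,\frac12)$ in mode $2$. Hence the action outside $\{\theta_t-1,\theta_t\}$ has probability $\lesssim\rho^2$. In particular, a deterministic Markov policy settles the gate.

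**Step 5: each gate obeys its rule.** Let $t$ be a gate of stage $k$, let $h$ end in $\mathsf r$ at time $t$, and take $v=v_t$. For each gate $\tau$ of stage $k+1$, let $b_\tau$ be the probability of action $\theta_\tau$ at $h_\tau$. Apply (12) and (13) to $\tau$ with this $v$, and use the last conclusion of Step 4. This gives
$$10\,\Psi_v(h_\tau)=e_\tau(\theta_\tau-1;v)+b_\tau(1-\theta_\tau vC_\tau)+\tilde O(\rho).$$
Substituting into (12) and using (4), we get $\Psi_v(h_{\mathsf w})=Y_t(v,b)+\tilde O(\rho^2)$. Then (13), (14) and (7) yield
$$\frac{10}{z_t^2}\Big(Q^\pi_{g(t)}(h,\theta_t)-Q^\pi_{g(t)}(h,\theta_t-1)\Big)=\pm\Sigma+\tilde O(\rho^2),\qquad\Sigma=\sum_i|\kappa_i|(b_i-b_i^*).$$

Suppose the gate has $j$ inputs. We apply (6) in three cases.

- If some input is settled at $1$, then $\Sigma\ge|\kappa_j|(1-\sqrt\rho-\frac12)\ge|\kappa_j|/4$.
- If $j\ge1$ and all inputs are settled at $0$, then $\Sigma\le\tilde O(\rho^{3/2})+|\kappa_j|/5-|\kappa_j|/2\le-|\kappa_j|/4$.
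- If $j=0$, then $\Sigma\le\frac65|\kappa_1|-2|\kappa_1|=-\frac45|\kappa_1|$.

In each case, the action that represents the correct value of the gate beats the other one by a margin of at least $d^2\rho\,T^{-o(1)}$. The other action therefore has probability $\lesssim\rho$, and the third action has probability $\lesssim\rho^2$. For $k\ge k_0$ these sum to at most $\sqrt\rho$. Since $h$ was arbitrary, the gate is settled at the correct value. This proves part (b). ∎
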